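\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\e}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\ch}{\mathcal{H}}
\newtheorem{proposition}{Proposition}

\title{The tie-breaker design is minimax when the two lines may bend}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tie-breaker design treats subjects with probability $0$, $1/2$ or $1$ according to an assignment variable $x$. In a two-line regression with symmetric $x$, it is exactly as efficient as every symmetric sliding scale of the same cost. We show that allowing for lack of fit breaks this tie. If each line may be wrong by $r(|x|)$, where $r(x)/x$ is nondecreasing, then the tie-breaker is minimax among monotone designs of no greater cost. This holds for every symmetric distribution, sample size and noise level, and for both the treatment effect and its slope. The condition on $r$ is also necessary. If instead the second derivatives are bounded by $M$, then the tie-breaker of radius $\Delta$ is minimax for detecting an effect of size $2a$ whenever $M\Delta^2\le a$, and that threshold is sharp. Asymptotic versions hold at any cutoff where $x$ has a positive continuous density. For an off-center cutoff, the two-level designs that are optimal for exact lines can need more than $3.5$ times as many subjects as a tie-breaker of equal cost.
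\end{abstract}

\section{Introduction}

A foundation that awards scholarships by rank may agree to depart from its ranking now and then, in order to learn what the awards accomplish. A company that gives upgrades to its best customers may do the same. Having decided how much they will give up, they must still decide how to spend it. They could toss a fair coin for everybody near the cutoff. They could taper the treatment probability gradually. They could give a small chance to everybody below the cutoff. The first choice is the tie-breaker design, which goes back to \citet{camp}. It lies between a regression discontinuity design (RDD) and a randomized controlled trial (RCT).

\citet{ov} compare these choices in a model with one line for treated subjects and another for controls. When the assignment variable $x$ is symmetric, they find that one moment of a symmetric design determines both its cost and its whole covariance matrix. All symmetric sliding scales of a given cost are therefore tied. In this paper we ask which of them is best if the lines are not quite straight. One might expect the answer to be a smooth scale, tuned to the sample size and to the amount of curvature. It is instead the plain tie-breaker.

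Earlier optimality results point away from that design. \citet{lo} solve the two-line problem for any distribution of $x$ and any treated fraction. They show that some optimal monotone design always has just two levels, and that outside the symmetric case one can improve on the tie-breaker. \citet{mo} compute optimal designs for multiple regression by convex optimization. \citet{ww} optimize treatment probabilities for a population average effect, a target that rules out probabilities $0$ and $1$. The closest nonparametric work is \citet{ko}. They show that with local linear regression an RDD needs about $2.8$ times as many subjects as a tie-breaker of fixed width. They consider only the three-level design. We know of no earlier result that optimizes over sliding scales of a given cost while accounting for bias.

Designing against lack of fit goes back to \citet{bd}; see \citet{wiens} for a survey. Our first model is the approximately linear one of \citet{ms} and \citet{sy78,sy84}. In their design problems the experimenter chooses the $x$ values, while here only the treatments can be chosen. Our criterion is the modulus of continuity of \citet{don}. It underlies the optimal analyses of a given RDD by \citet{ak} and \citet{iw}. We borrow symmetrization from \citet{ov} and a Neyman--Pearson style of comparison from \citet{lo}. The new ingredient is a single crossing property of the least favorable regression functions.

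Section~\ref{sec:setup} gives the models and the criterion. Section~\ref{sec:sliding} reduces the comparison of sliding scales to the crossing property. Section~\ref{sec:taylor} finds exactly which bounds on lack of fit make the tie-breaker optimal. Section~\ref{sec:holder} handles a bounded second derivative. That case is harder, and in it a wider experiment can even lose information. Section~\ref{sec:noncentral} removes the symmetry assumption. Section~\ref{sec:cost} computes the tradeoff between cost and information, and Section~\ref{sec:discussion} discusses some limitations.

\section{Setup}\label{sec:setup}

Subject $i=1,\dots,N$ has assignment variable $x_i$, treatment $z_i\in\{-1,1\}$ and outcome
$$Y_i=\mu_{z_i}(x_i)+\varepsilon_i.$$
The $\varepsilon_i$ are IID $\mathcal N(0,\sigma^2)$, independently of all the pairs $(x_i,z_i)$. A subject picked at random has $x\sim F$, with $0<\e(x^2)<\infty$, and $\Pr(z=1\mid x)=p(x)$. We call $p$ the design. The pairs may be dependent, so the $x_i$ may be fixed and the $z_i$ may be stratified. The cutoff is at $0$.

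\paragraph{Designs.}
Let $q(x)=|p(x)-1\{x>0\}|$ be the probability of overruling the RDD. The cost of $p$ is
$$K(p)=\e\bigl(|x|\,q(x)\bigr)=\tfrac12\bigl(\e|x|-\e(xz)\bigr).$$
Fixing it is the same as fixing the short term gain $\e(xz)$ of \citet{ov} and \citet{lo}. We say that $p$ is \emph{ordered} if $p(x)\ge p(-x)$ for $x>0$, or equivalently
$$\bar q(x)\equiv\tfrac12\bigl(q(x)+q(-x)\bigr)\le\tfrac12\qquad(x\ne0).$$
Every nondecreasing $p$ is ordered.

The tie-breaker $p_\Delta$ has $q=q_\Delta$, equal to $1/2$ for $|x|<\Delta$ and to $0$ for $|x|>\Delta$. If $F$ has atoms at $\pm\Delta$, we allow any common value in $[0,1/2]$ there. The RDD is $p_0$ and the RCT is $p_\infty$.

\paragraph{Models.}
We write
\begin{equation}\label{eq:model}
\mu_z(x)=\beta_0+\beta_1x+\beta_2z+\beta_3xz+e_z(x),
\end{equation}
and we suppose that $\mu_+$ and $\mu_-$ both belong to one of the following classes.
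\begin{itemize}
\item The class $\ct_r$ contains the functions $f(x)=f_0+f_1x+e(x)$ with $|e(x)|\le r(|x|)$, for a given $r\ge0$ with $r(0)=0$. The intercept $f_0$ and slope $f_1$ are part of the parameter.
\item The class $\ch_M$ contains the functions whose derivative is $M$-Lipschitz. Here $f_0=f(0)$ and $f_1=f'(0)$.
\end{itemize}
Both classes are convex and are preserved by $f\mapsto-f$ and by $x\mapsto-x$. The treatment effect at the cutoff is $2\beta_2$ and its slope is $2\beta_3$.

\paragraph{Criterion.}
For a target $\beta_j$ with $j\in\{2,3\}$, and for $a>0$, define the information
$$J(p,a)=\inf\Bigl\{\e\bigl(p(x)\mu_+(x)^2+(1-p(x))\mu_-(x)^2\bigr):\beta_j=a\Bigr\},$$
and put
\begin{equation}\label{eq:mse}
\mse(p)=\sup_{a>0}\frac{a^2\sigma^2}{\sigma^2+NJ(p,a)}.
\end{equation}
Shrinking a function toward zero keeps it in its class, so $J(p,a)/a^2$ is nondecreasing in $a$. When $r=0$, $\mse(p)$ is the least squares variance of $\hat\beta_j$ computed from the expected information matrix, which is the criterion of \citet{ov}. The next result explains $J$ in general. It is a version of results in \citet{don}, and we include a proof to cover random assignments.

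\begin{proposition}\label{prop:meaning}
Every test of $\beta_j\le-a$ against $\beta_j\ge a$ has worst case error probability at least $\Phi(-\sqrt{NJ(p,a)}/\sigma)$. Every estimator of $\beta_j$ that is affine in $Y$, with coefficients that may depend on all the $(x_i,z_i)$, has worst case mean squared error at least $\mse(p)$. Both bounds are attained if the empirical distribution of the $(x_i,z_i)$ is not random.
\end{proposition}

\begin{proof}
Take $\mu$ with $\beta_j=a$ and let $m=(\mu_{z_i}(x_i))\in\real^N$. Given the pairs, the error probability of a test, averaged over $\pm\mu$, is at least $\Phi(-\|m\|/\sigma)$. The mean squared error of $c_0+c^\tran Y$, averaged in the same way, is at least
$$(a-c^\tran m)^2+\sigma^2\|c\|^2\ge\frac{a^2\sigma^2}{\sigma^2+\|m\|^2}$$
by Cauchy--Schwarz. Both bounds are convex in $\|m\|^2$, so Jensen's inequality gives the first two claims.

Now let the empirical distribution be fixed, and let $\mathcal C$ be the convex, centrally symmetric set of attainable $(\beta_j,m)$. Let $m_*$ be the point of least norm in the closure of $\{m:(\beta_j,m)\in\mathcal C,\ \beta_j\ge a\}$. Then $\|m_*\|^2=NJ(p,a)$, and $m^\tran m_*\ge\|m_*\|^2$ on that set. The test based on the sign of $m_*^\tran Y$, with ties broken by a coin, attains the bound.

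If $V=\mse(p)$ is finite, then $\beta_j\le\psi(m)\equiv\{V(1+\|m\|^2/\sigma^2)\}^{1/2}$ on $\mathcal C$. Separating $\mathcal C$ from the strict epigraph of $\psi$ gives $b$ and $c$ such that $\beta_j\le b+c^\tran m$ on $\mathcal C$ and $b+c^\tran m\le\psi(m)$ on $\real^N$. By the first inequality and symmetry, $b\ge0$ and $c^\tran Y$ has absolute bias at most $b$. By the second, $b^2+\sigma^2\|c\|^2\le V$.
\end{proof}

We say that $p_\Delta$ is \emph{optimal at $a$} if $J(p,a)\le J(p_\Delta,a)$ for every ordered $p$ with $K(p)\le K(p_\Delta)$. The competitors need not be symmetric, and they may treat any fraction of the subjects. We say that it is \emph{uniquely optimal} if equality forces $\bar q=q_\Delta$ for $F$-almost every $x\ne0$. For continuous symmetric $F$, the only nondecreasing design with $\bar q=q_\Delta$ that treats half of the subjects is $p_\Delta$ itself, up to null sets.

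\section{Sliding scales}\label{sec:sliding}

We first reduce the two regression functions to one. Split a function $f$ into its right and left halves, writing
$$R(x)=f(x),\qquad L(x)=f(-x),\qquad g(x)=L(x)^2-R(x)^2\qquad(x\ge0),$$
and let
\begin{equation}\label{eq:Q}
Q_p(f)=\e\bigl(p(x)f(x)^2+(1-p(x))f(-x)^2\bigr)=\e\bigl(R(|x|)^2+q(x)g(|x|)\bigr).
\end{equation}
Call a member $f$ of the class \emph{feasible} if $f_0=a$ when the target is $\beta_2$, or if $f_1=a$ when it is $\beta_3$.

By~\eqref{eq:Q}, overruling the RDD at distance $x$ from the cutoff buys information $g(x)$ at price $x$. We say that $f$ \emph{crosses at} $\Delta\in(0,\infty)$ if for some $\lambda\ge0$,
\begin{equation}\label{eq:cross}
g(x)\ge\lambda x\ \text{ on }(0,\Delta]\qquad\text{and}\qquad g(x)\le\lambda x\ \text{ on }[\Delta,\infty).
\end{equation}
The crossing is \emph{strict} if $\lambda>0$ and these inequalities are strict for $x\neq\Delta$.

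\begin{proposition}\label{prop:cross}
For any $F$ and $p$, and any feasible $f$, we have $J(p,a)\le Q_p(f)$. If $F$ is symmetric, then the following also hold.
\begin{itemize}
\item[(a)] If $p(-x)=1-p(x)$, then $J(p,a)$ is the infimum of $Q_p(f)$ over feasible $f$.
\item[(b)] If a feasible minimizer of $Q_{p_\Delta}$ crosses at $\Delta$, then $p_\Delta$ is optimal at $a$. If the crossing is strict, then it is uniquely optimal. If $\lambda=0$, then $J(p_\Delta,a)\ge J(p_\infty,a)$.
\end{itemize}
\end{proposition}

\begin{proof}
Use the upper signs for $\beta_2$ and the lower ones for $\beta_3$. The pair $\mu_+(x)=f(x)$, $\mu_-(x)=\mp f(-x)$ has $\beta_j=a$, which gives the first claim. Conversely, if $\mu$ has $\beta_j=a$, then $f(x)=(\mu_+(x)\mp\mu_-(-x))/2$ is feasible. Under the conditions of (a),
$$\e\bigl(p\mu_+^2+(1-p)\mu_-^2\bigr)=\e\bigl(p(x)\{\mu_+(x)^2+\mu_-(-x)^2\}\bigr)\ge2\e(pf^2)=Q_p(f).$$

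For (b), let $f$ be the minimizer. By symmetry of $F$,
\begin{equation}\label{eq:np}
Q_{p_\Delta}(f)-Q_p(f)=\e\Bigl(\{q_\Delta(x)-\bar q(x)\}\{g(|x|)-\lambda|x|\}\Bigr)+\lambda\{K(p_\Delta)-K(p)\}.
\end{equation}
Both factors in the expectation are nonnegative for $0<|x|<\Delta$, and both are nonpositive for $|x|>\Delta$. The second one vanishes for $|x|\in\{0,\Delta\}$. Therefore $J(p,a)\le Q_p(f)\le Q_{p_\Delta}(f)=J(p_\Delta,a)$.

Under strict crossing, equality forces $\bar q=q_\Delta$ almost everywhere off $\{0,\pm\Delta\}$. It also forces equal costs, which takes care of $\pm\Delta$. If $\lambda=0$, then~\eqref{eq:np} is nonnegative whatever the cost of $p$, and we may take $p=p_\infty$.
\end{proof}

\section{Approximately linear regression}\label{sec:taylor}

For an exact line $f(x)=\alpha-tx$ we get $g(x)=4\alpha tx$. Information then has the same price everywhere, which explains the tie found by \citet{ov}. Lack of fit makes it cheapest near the cutoff.

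\begin{proposition}\label{prop:taylor}
Let $F$ be symmetric, let the class be $\ct_r$ with $r(x)/x$ nondecreasing on $(0,\infty)$, and let the target be $\beta_2$ or $\beta_3$. Then for every $\Delta\in(0,\infty)$, the tie-breaker $p_\Delta$ is optimal at every $a>0$. If $r(x)/x$ is strictly increasing and $J(p_\Delta,a)<J(p_\infty,a)$, then it is uniquely optimal.
\end{proposition}

\begin{proof}
Among members of $\ct_r$ with intercept $\alpha$ and slope $-t$, the function
\begin{equation}\label{eq:soft}
f(x)=\mathrm{sign}(\alpha-tx)\bigl(|\alpha-tx|-r(|x|)\bigr)_+
\end{equation}
has the smallest absolute value at every $x$. Feasibility fixes one of $\alpha$ and $t$. As a function of the other, $Q_{p_\Delta}(f)$ is finite and convex, and it tends to infinity by Fatou's lemma. So a minimizer exists.

Write $Q_{p_\Delta}(f)=\e((L^2+R^2)/2)-\e((1/2-q_\Delta)g)$. Changing the sign of the free coefficient exchanges $|L|$ and $|R|$, and $g\ge0$ when $\alpha t\ge0$. We can therefore take a minimizer with $\alpha t\ge0$. Its $g$ depends only on $|\alpha|$ and $|t|$, so in studying $g$ we suppose that $\alpha,t\ge0$. Then $g(x)/x=\Gamma(x,r(x)/x)$, where
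$$\Gamma(x,\rho)=\frac{(\alpha+tx-\rho x)_+^2-(|\alpha-tx|-\rho x)_+^2}{x}=\frac2x\int_{|\alpha-tx|}^{\alpha+tx}(y-\rho x)_+\rd y.$$
The integral shows that $\Gamma$ is nonincreasing in $\rho$, strictly so where it is positive. For fixed $\rho\ge0$ it is continuous in $x$, with
\begin{equation}\label{eq:gamma}
\Gamma(x,\rho)=\begin{cases}
4t(\alpha-\rho x), & \alpha-tx\ge\rho x,\\
\{\alpha+(t-\rho)x\}_+^2/x, & |\alpha-tx|\le\rho x,\\
4\alpha(t-\rho), & tx-\alpha\ge\rho x.
\end{cases}
\end{equation}
The first and third pieces are nonincreasing in $x$. Where the second is positive, its derivative has the sign of $tx-\alpha-\rho x\le0$. Thus $\Gamma$ is nonincreasing in both arguments, so $g(x)/x$ is nonincreasing and $f$ crosses at $\Delta$ with $\lambda=g(\Delta)/\Delta$. Proposition~\ref{prop:cross}(b) gives optimality. It also shows that $\lambda>0$ when $J(p_\Delta,a)<J(p_\infty,a)$, and then a strictly increasing $r(x)/x$ makes the crossing strict.
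\end{proof}

It follows from~\eqref{eq:mse} that $\mse(p_\Delta)\le\mse(p)$ for every $N$ and $\sigma$. The design is determined by its cost alone. For instance, one tie-breaker is minimax for all of the bounds $r(x)=Cx^\gamma$ with $C\ge0$ and $\gamma\ge1$.

There is also an exact finite sample statement. Suppose that the $x_i$ are fixed and symmetric, that none equals $\pm\Delta$, and that each value inside the window occurs an even number of times. Treat a random half of the subjects at each such value. By Propositions~\ref{prop:meaning} and~\ref{prop:taylor}, no assignment scheme with ordered marginal probabilities and no greater cost has a better test, or a better affine estimator, in the minimax sense.

The condition on $r$ cannot be weakened.

\begin{proposition}\label{prop:converse}
Suppose that $r(u)/u>r(v)/v$ for some $0<u<v$. Then for some symmetric $F$ and some $a>0$, a nondecreasing two-level design has more information on $\beta_2$ than the tie-breaker of the same cost.
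\end{proposition}

\begin{proof}
Let $t_u=(a-r(u))/u$ and $t_v=(a+r(v))/v$. For large $a$ we have $t_v<t_u$ and $t_ur(u)>ar(v)/v$. Let $|x|$ equal $v$ with probability $\pi$ and $u$ otherwise. For $f$ in~\eqref{eq:soft} with $\alpha=a$ and $t\in[t_v,t_u]$,
$$Q_{p_0}(f)=(1-\pi)u^2(t_u-t)^2+\pi v^2(t-t_v)^2.$$
By convexity, $Q_{p_0}$ has a unique minimizer $t_*$ over $\real$, and it lies in $(t_v,t_u)$. Choose $\pi>0$ so small that $t_*r(u)>ar(v)/v$. At $t_*$, equation~\eqref{eq:gamma} gives
$$g(v)/v-g(u)/u=4\{t_*r(u)-ar(v)/v\}>0.$$
For symmetric designs whose cost $\kappa$ tends to $0$, the minimizing $t$ tends to $t_*$, and so $J(p,a)=J(p_0,a)+\e(qg)+o(\kappa)$. The tie-breaker randomizes only at $\pm u$ and has $\e(qg)=\kappa g(u)/u$. The design with constant $q$ has $\e(qg)=\kappa\,\e(g)/\e|x|$, which is a larger multiple of $\kappa$.
\end{proof}

\section{Bounded curvature}\label{sec:holder}

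The class $\ch_M$ is the one used by \citet{iw}. It has no pointwise smallest member like~\eqref{eq:soft}. Even for a flat density its least favorable functions are oscillating splines with infinitely many knots \citep{zhao,gao}. We will not need to find them. We first show that the right half can be taken to have a simple initial shape. Then we use the fact that $Q_{p_\Delta}$ does not involve the left half beyond $\Delta$, which leaves us free to continue it in a way that crosses.

In this section the target is $\beta_2$, and $h=\sqrt{a/M}$. Measuring $x$ in units of $h$ and $f$ in units of $a$ reduces us to $a=M=1$.

\begin{proposition}\label{prop:prune}
Let $R_0\in\ch_1$ be defined on $[0,\infty)$ with $R_0(0)=1$, and let $t=\max(0,-R_0'(0))$. Then there are $s\ge0$ and $R\in\ch_1$ with $|R|\le|R_0|$ such that, for $v=2s+t$ and $B=(s+t)^2-1-t^2/2$,
\begin{itemize}
\item[(i)] $0\le B\le1+t^2/2$,
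\item[(ii)] $R(x)=1-tx-x^2/2+(x-s)_+^2$ on $[0,v]$, so that $R(v)=-B$ and $R'(v)=0$,
\item[(iii)] $|R|\le B$ on $[v,\infty)$.
\end{itemize}
\end{proposition}

\begin{proof}
We shrink $R_0$ one arch at a time. For one step, let $G\in\ch_1$ have $G(0)=\alpha$. Suppose either that $\alpha>0$ and $\gamma=\min(0,G'(0))$, or that $\alpha=0$ and $\gamma=G'(0)>0$. For $s\ge\gamma_+$, put
$$P_s(x)=\alpha+\gamma x-x^2/2+(x-s)_+^2.$$
This function rises until $\gamma_+$ and then falls until $2s-\gamma$, where it equals $\alpha+\gamma^2/2-(s-\gamma)^2$. Let $s_0$ be the least $s\ge\gamma_+$ for which that value is nonpositive, and let $\zeta>s_0$ be the first positive zero of $P_{s_0}$. The difference $G-P_s$ is nonnegative on $[0,s]$ and concave on $[s,\infty)$. Hence
\begin{equation}\label{eq:below}
G(x)\ge P_s(x)\quad\text{implies}\quad G\ge P_s\ \text{ on }[0,x].
\end{equation}
Let $x_0\in(s_0,\infty]$ be the first positive zero of $G$.

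If $x_0>\zeta$, then $0\le P_{s_0}\le G$ on $[0,\zeta]$ by~\eqref{eq:below}. Also $P_{s_0}'(\zeta)=0$. Otherwise we would have $s_0=0$ and $\gamma=G'(0)<0$, so that $G\le P_0$, contradicting $G(\zeta)>0$. In this case we replace $G$ by $P_{s_0}$ on $[0,\zeta]$ and by $0$ afterwards.

If $x_0\le\zeta$, then $P_{s_0}(x_0)\ge0\ge P_{x_0}(x_0)$, so $P_s(x_0)=0$ for some $s\in[s_0,x_0]$. Because $x_0\le\zeta\le2s-\gamma$, we have $P_s\ge0$ on $[0,x_0]$, and $P_s\le G$ there by~\eqref{eq:below}. It follows that $P_s'(x_0)=\kappa G'(x_0)$ for some $\kappa\in[0,1]$. We replace $G$ by $P_s$ on $[0,x_0]$ and by $\kappa G$ afterwards.

In both cases the new function is in $\ch_1$ and is no larger than $G$ in absolute value. In both cases $P_s(s)\ge0$, that is, $(s-\gamma)^2\le2\alpha+\gamma^2$. So the slope on the new arch is at most $(2\alpha+\gamma^2)^{1/2}$ in absolute value.

Apply this step to $R_0$, with $\alpha=1$ and $\gamma=-t$. It gives an $s$ satisfying (i) and an arch that ends with slope $-\gamma_1$, where $\gamma_1=\sqrt{2B}$. Whenever an arch ends with slope zero, we continue by $0$. Otherwise we apply the step to the rest of the function, after a shift and a change of sign. The later arches have initial absolute slopes $\gamma_1\ge\gamma_2\ge\cdots$, heights $\gamma_k^2/2\le B$ and lengths at least $\gamma_k$. If they accumulate at a finite point, then $\gamma_k\to0$, so the function and its derivative tend to $0$ there and we continue by $0$. This proves (iii). The second arch follows the last parabola of the first one at least as far as its vertex $v$, which proves (ii).
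\end{proof}

\begin{proposition}\label{prop:holder}
Let $F$ be symmetric, let the class be $\ch_M$, and suppose that $0<M\Delta^2\le a$. Then $p_\Delta$ is optimal at $a$ for $\beta_2$. It is uniquely optimal if $J(p_\Delta,a)<J(p_\infty,a)$.
\end{proposition}

\begin{proof}
Take $a=M=1$, so that $\Delta\le1$. Given any feasible function with halves $L_0$ and $R_0$, we will construct a feasible $f$ that crosses at $\Delta$, strictly if $\lambda>0$, and satisfies
\begin{equation}\label{eq:improve}
|R|\le|R_0|\ \text{ on }[0,\infty),\qquad L^2+R^2\le L_0^2+R_0^2\ \text{ on }[0,\Delta].
\end{equation}
This suffices. Along a minimizing sequence for $Q_{p_\Delta}$ the slopes at $0$ are bounded, so a minimizer exists by the Arzel\`a--Ascoli theorem and Fatou's lemma. By~\eqref{eq:improve}, the $f$ constructed from it is also a minimizer, and Proposition~\ref{prop:cross}(b) applies.

Take $R$, $s$, $t$, $v$ and $B$ from Proposition~\ref{prop:prune}. From $B\ge0$ we get $s+t\ge1$ and $v>1$. Our $L$ will equal $\Pi(x)=1+tx-x^2/2$ on $[0,\Delta]$. If $R_0'(0)\le0$, then $0\le\Pi\le L_0$ there, and~\eqref{eq:improve} follows. If $R_0'(0)>0$, then $t=0$ and $s\ge1$, so $L=R=1-x^2/2$ on $[0,\Delta]$. Then~\eqref{eq:improve} follows from $L_0+R_0\ge2-x^2$.

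It remains to continue $L$. Write $D=L-R$ and $S=L+R$, so that $g=DS$.

\smallskip
\emph{Case 1: $s\le1$.} Let $w=\max(s,\Delta)\le1$ and $c=2-2sw\ge0$. Note that $w+s\le v$. Put
$$L(x)=\Pi(x)+(x-w)_+^2\ \text{ on }[0,w+s],\qquad L=c-R\ \text{ on }[w+s,\infty).$$
On the first interval, $S=2-x^2+(x-s)_+^2+(x-w)_+^2$. This is nonincreasing and ends with value $c$ and slope $0$. Hence $L\in\ch_1$, and $S$ is nonnegative and nonincreasing everywhere. The function $D$ equals $2tx-(x-s)_+^2+(x-w)_+^2$ on $[0,w+s]$ and $c-2R$ on $[w+s,v]$. It is therefore concave on $[0,v]$, with $D'(v)=0$.

\smallskip
\emph{Case 2: $s>1$.} Put
$$L=\Pi\ \text{ on }[0,s+t],\qquad L=R+tv\ \text{ on }[s+t,\infty).$$
On the first interval, $D=2tx-(x-s)_+^2$. This is concave and ends with value $tv$ and slope $0$. Hence $L\in\ch_1$, and again $D$ is concave on $[0,v]$ with $D'(v)=0$. The function $S$ equals $2-x^2+(x-s)_+^2$ on $[0,s+t]$ and $2R+tv$ on $[s+t,v]$. It is nonincreasing on $[0,v]$, with $S(\Delta)=2-\Delta^2>0$.

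\smallskip
\emph{Crossing on $(0,v]$.} In both cases $D(0)=0$, so $D(x)/x$ is nonnegative and nonincreasing on $(0,v]$. Also $S$ is nonincreasing there, with $S(\Delta)\ge0$. Thus~\eqref{eq:cross} holds on $(0,v]$ with $\lambda=D(\Delta)S(\Delta)/\Delta$. If $\lambda>0$, the inequalities are strict for $x\ne\Delta$, because one factor is strictly decreasing near $\Delta$. That factor is $S$ when $s>0$, and it is $D(x)/x=2t-x$ when $s=0$.

\smallskip
\emph{Crossing beyond $v$.} In Case 1, $R\ge-B=R(v)$ gives $g(x)=c(c-2R(x))\le g(v)\le\lambda v$ for $x>v$, as required.

In Case 2, $\lambda=2t(2-\Delta^2)\ge2t$ and $g=tv(2R+tv)$ on $[v,\infty)$. By (ii) and (iii), $2R(x)\le\min\{(x-v)^2-2B,\,2B\}$ there. So it is enough to show that
\begin{equation}\label{eq:tail}
tv+\min\{(x-v)^2-2B,\ 2B\}<2x/v\qquad(x\ge v).
\end{equation}
The upper bound in (i) says that $s^2+2st\le2$. Since $s>1$, this gives
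$$t<\tfrac12,\qquad B\le\tfrac98,\qquad tv\le2-s^2+t^2<\tfrac54,\qquad v^2\le4(s^2+2st)\le8.$$
The left side of~\eqref{eq:tail} is convex on $[v,v+2\sqrt B]$ and constant afterwards, so we need only check those two endpoints. At $x=v$ we have $tv-2B<2$. At the other one, $\sqrt{2B}\le3/2$ gives $2B\le3/4+\sqrt{2B}$, and so
$$tv+2B<2+\sqrt{2B}\le2+4\sqrt B/v.\qedhere$$
\end{proof}

The terms of~\eqref{eq:mse} with $a<M\Delta^2$ are smaller than $M^2\Delta^4$. Therefore every ordered $p$ of no greater cost satisfies
$$\mse(p_\Delta)\le\max\{\mse(p),\,M^2\Delta^4\}.$$
In particular, the tie-breaker is minimax for estimation whenever its root mean squared error exceeds $M\Delta^2$.

The constant in the condition $M\Delta^2\le a$ cannot be improved. Just past it, widening the experiment can do harm, in contrast to the monotone efficiencies in \citet{ov} and \citet{ko}.

\begin{proposition}\label{prop:sharp}
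If $a<M\Delta^2\le2a$, then there is a continuous symmetric $F$ for which $J(p_\Delta,a)<J(p_h,a)$ in the class $\ch_M$, although $p_h$ costs less than $p_\Delta$.
\end{proposition}

\begin{proof}
Take $a=M=h=1$, so that $1<\Delta\le\sqrt2$. Let $|x|$ have density proportional to $1$ on $[0,1]\cup[2,3]$ and to $\epsilon$ on $(1,\Delta)$. Up to a common factor,
$$Q_{p_1}=Q_*+\epsilon\int_1^\Delta R^2,\qquad Q_{p_\Delta}=Q_*+\epsilon\int_1^\Delta\frac{L^2+R^2}2,\qquad Q_*=\int_0^1\frac{L^2+R^2}2+\int_2^3R^2.$$
Since $L+R\ge2-x^2$, we have $Q_*\ge43/60$. Equality holds exactly when $L=R=1-x^2/2$ on $[0,1]$ and $R=0$ on $[2,3]$. Then $R'$ rises from $-1$ to $0$ on $[1,2]$, which forces $R=R_*\equiv(2-x)^2/2$ there.

As $\epsilon\to0$, minimizers of $Q_{p_1}$ converge along subsequences, locally uniformly, to minimizers of $Q_*$. Hence $\min Q_{p_1}\ge43/60+\epsilon\int_1^\Delta R_*^2+o(\epsilon)$. For $p_\Delta$, use a minimizer of $Q_*$ that has $L=1-x^2/2$ throughout. It has $0\le L<R_*$ on $(1,\Delta)$, so it gives a smaller value once $\epsilon$ is small.
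\end{proof}

For uniform $F$ there is little to lose past the threshold. Consider the even function with
\begin{equation}\label{eq:land}
R(x)=1-x^2/2\ \text{ on }[0,1],\qquad R(x)=(2-x)_+^2/2\ \text{ on }[1,\infty).
\end{equation}
It has $g=0$ and $\int_0^\infty R^2=46/60$. Every feasible function has $\int_0^1(L^2+R^2)/2\ge43/60$. So a tie-breaker with $\Delta\ge h$ has at least $43/46>93\%$ of the information of any design at all.

\section{Non-central cutoffs}\label{sec:noncentral}

We now let $F$ be asymmetric, so the cutoff might be at the 85th percentile, for example. This is where \citet{lo} improve on the tie-breaker when the lines are exact. Once the lines may bend, symmetry matters only near the cutoff.

The target is $\beta_2$. The class is either $\ct_r$ with $r(x)=Cx^2$, for which we put $h=\sqrt{a/C}$, or $\ch_M$ with $h=\sqrt{a/M}$ as before. Let $\delta=\Delta/h$. For a flat density and $a=h=1$, the analogue of~\eqref{eq:Q} is
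$$Q^\flat_\delta(f)=2\int_0^\infty R^2\rd x+\int_0^\delta g\rd x.$$
Let $I(\delta)$ be its minimum over $t$, for $f$ given by~\eqref{eq:soft} with $\alpha=1$ and $r(x)=x^2$.

\begin{proposition}\label{prop:local}
Let $p$ be ordered, with $K(p)\le K(p_\Delta)$.
\begin{itemize}
\item[(a)] Let $r(x)=Cx^2$, and suppose that on $[-4h,4h]$ the distribution $F$ has a density between $\varphi_1$ and $\varphi_2$. Then
$$J(p_\Delta,a)\ge\varphi_1a^2h\,I(\delta)\qquad\text{and}\qquad J(p,a)\le\varphi_2a^2h\,I(\delta).$$
Moreover $0<I(0)\le I(\delta)\le16/15$, and $I(\delta)=16/15$ for $\delta\ge1$.
\item[(b)] Let the class be $\ch_M$, and suppose that $F$ has a density near $0$ that is positive and continuous at $0$. Then $J(p,a)\le(1+o(1))J(p_\Delta,a)$ as $a\to0$, uniformly in $p$ and in $\Delta\le h$.
\end{itemize}
\end{proposition}

\begin{proof}
Rescale to $a=h=1$, which accounts for the factor $a^2h$. Suppose that the density is between $\varphi_1$ and $\varphi_2$ on $[-T,T]$, where $T\ge1$. Discard the subjects outside that interval and apply Proposition~\ref{prop:cross}(a) to the uniform distribution. This gives
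\begin{equation}\label{eq:lower}
J(p_\Delta,1)\ge\varphi_1I_T(\delta),
\end{equation}
where $I_T(\delta)$ is the minimum over feasible $f$ of $Q^\flat_\delta$ with its integrals cut off at $T$. Next suppose that a feasible $f$ crosses at $\delta\le1$ and has $R=0$ beyond $T$. Using $K(p)\le\varphi_2\delta^2/2$ and $q(x)+q(-x)\le1$,
\begin{equation}\label{eq:upper}
\begin{split}
J(p,1)&\le\e(R^2)+\e\bigl(q\{g-\lambda|x|\}\bigr)+\lambda K(p)\\
&\le\varphi_2\Bigl(2\int_0^TR^2\rd x+\int_0^\delta(g-\lambda x)\rd x+\frac{\lambda\delta^2}2\Bigr)=\varphi_2Q^\flat_\delta(f).
\end{split}
\end{equation}
For $\delta=0$ this bound needs no crossing, since then $\e(qg)=0$.

For (a), take $T=4$. The choice $t=0$ gives $g=0$ and $Q_\delta^\flat=16/15$. As before, we may restrict attention to $t\ge0$. Then $g\ge0$, so $I(\delta)\ge I(0)>0$. At $t=3$, the negative arch of $R$ alone contributes at least $5^{5/2}/30>16/15$. For $|t|\le3$, the function $f$ vanishes outside $[-4,4]$. By convexity in $t$, the minimizer is in $[0,3)$ and $I_4=I$.

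If $0<\delta<1$, the minimizer crosses at $\delta$ by the proof of Proposition~\ref{prop:taylor}, so~\eqref{eq:upper} applies. If $\delta\ge1$, then $Q^\flat_\delta\ge\int_{-1}^1f^2$, which is even and convex in $t$. Thus $I(\delta)=16/15$, and $t=0$ gives the upper bound for every $p$.

For (b), the function~\eqref{eq:land} shows that $I_T(\delta)\le23/15$. Also $I_T(\delta)\ge\min\int_0^1R^2>0$. The minimizer has $\int R^2=O(1/T)$ over some unit interval in $[1,T]$. Since $|R''|\le1$, both $R$ and $R'$ are $o(1)$ on that interval as $T\to\infty$, uniformly in $\delta\le1$. We can then bring $(R,R')$ to $(0,0)$ inside the interval, keeping $|R''|\le1$, and continue by $0$. The result has $Q^\flat_\delta\le I_T(\delta)+o(1)$. The construction in the proof of Proposition~\ref{prop:holder} makes it cross at $\delta$ without increasing $|R|$ or $Q_\delta^\flat$. Now combine~\eqref{eq:lower} and~\eqref{eq:upper}. For fixed $T$ we can take $\varphi_2/\varphi_1\to1$ as $a\to0$. Then let $T\to\infty$.
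\end{proof}

After a rank transformation $F$ is uniform, so $\varphi_1=\varphi_2$. Part (a) then makes the tie-breaker exactly optimal for any treated fraction, provided that the cutoff is at least $4h$ from both ends of the range.

For $r(x)=Cx^2$ and any density that is positive and continuous at $0$, part (a) also gives
$$\mse(p_\Delta)\le(1+o(1))\,\mse(p)\qquad\text{as }N\to\infty,$$
uniformly in $\Delta$ and in ordered $p$ of no greater cost. To see this, choose $a_0$ so that $\varphi_2/\varphi_1\le1+\eta$ for $a\le a_0$. The terms of $\mse(p_\Delta)$ with $a\le a_0$ are at most $(1+\eta)\mse(p)$. The others are $O(1/N)$, because $J/a^2$ is nondecreasing. Finally, taking $a=N^{-2/5}$ shows that $\mse(p)$ is at least a constant times $N^{-4/5}$.

\section{Cost of experimentation}\label{sec:cost}

For $r(x)=Cx^2$ and a locally uniform density $\varphi$, Proposition~\ref{prop:local} gives the whole tradeoff among ordered designs. For $\delta\le1$, a cost of $\varphi h^2\delta^2/2$ buys information $\varphi a^2hI(\delta)$ and no more. At $\delta=1$ this equals the information in the full RCT. The polynomial $1+3\delta^2(2-\delta^2)$, which is the efficiency in \citet{ov}, reappears in the formula for $I$.

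\begin{proposition}\label{prop:formula}
For $0.26\le\delta\le1$,
$$\frac{I(\delta)}{I(1)}=\frac{\xi(5-\xi^4)}4,\qquad\text{where}\quad\xi=\Bigl(\sqrt{1+3\delta^2(2-\delta^2)}-1\Bigr)^{1/2}.$$
For the RDD, $I(0)/I(1)\le(32\sqrt2-43)/8<0.282$.
\end{proposition}

\begin{proof}
Write $t\in[0,2]$ as $1/\xi-\xi$ with $\sqrt2-1\le\xi\le1$. Then $R(x)=(\xi-x)_+(x+1/\xi)$. If $\delta\le\xi$, then $g(x)=4tx(1-x^2)$ on $[0,\delta]$, and
$$Q^\flat_\delta=\frac{2\xi}3+\frac{\xi^3}3+\frac{\xi^5}{15}+\Bigl(\frac1\xi-\xi\Bigr)\delta^2(2-\delta^2).$$
The derivative vanishes when $\xi^2(2+\xi^2)=3\delta^2(2-\delta^2)$. For $0.26\le\delta<1$, the solution satisfies $\max(\delta,\sqrt2-1)<\xi<1$. It is the global minimizer by convexity in $t$, and substitution gives $I(\delta)=4\xi(5-\xi^4)/15$. This formula also holds at $\delta=1$. For the RDD, take $\delta=0$ and $\xi=\sqrt2-1$.
\end{proof}

\begin{table}[t]
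\centering
\begin{tabular}{lccccc}
\toprule
$\delta=\Delta/h$ & $0$ & $0.3$ & $0.5$ & $0.7$ & $1$\\
\midrule
Cost relative to $p_h$ & $0$ & $0.09$ & $0.25$ & $0.49$ & $1$\\
Information relative to the RCT & $<0.282$ & $0.595$ & $0.853$ & $0.973$ & $1$\\
\bottomrule
\end{tabular}
\caption{\label{tab:frontier}The best tradeoff available to ordered designs, for $r(x)=Cx^2$ and a locally uniform assignment variable.}
\end{table}

Table~\ref{tab:frontier} has some values. One quarter of the cost needed to match the RCT already buys $85\%$ of its information.

Finally we consider two-level designs, which are constant on each side of one threshold. For exact lines, these always include an optimal monotone design \citep{lo}. They spread their randomization over a whole side of the cutoff, and when $h$ is small almost all of it is wasted.

\begin{proposition}\label{prop:twolevel}
Let $r(x)=Cx^2$, and let $F$ be uniform on $[-d_1,d_2]$ with $d=\min(d_1,d_2)\ge4h$. Let $p$ be a two-level design that treats the same fraction of subjects as $p_h$, with $K(p)\le K(p_h)$. Then for the target $\beta_2$,
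$$\frac{J(p,a)}{J(p_h,a)}\le0.282+\frac{15h}{2d}.$$
\end{proposition}

\begin{proof}
Let $\varphi$ be the density. Suppose that the threshold is nonnegative; the other case is symmetric. Then $q$ is a constant $\ell$ on $[-d_1,0)$, and $\varphi\ell d_1^2/2\le K(p)\le\varphi h^2/2$. The treated fraction is that of the RDD, so the two sides of the cutoff contribute equally to $\e(q)$. Hence $\e(q)=2\varphi\ell d_1\le2\varphi h^2/d$.

Use the function~\eqref{eq:soft} with $t=2$ in rescaled units. It has $g\le L^2\le4a^2$, and $\e(R^2)<0.282\,\varphi a^2hI(1)$ by the previous proof. Therefore $J(p,a)\le\varphi a^2h\{0.282\,I(1)+8h/d\}$. Divide by $J(p_h,a)=\varphi a^2hI(1)$, where $I(1)=16/15$.
\end{proof}

For small $h/d$, such a design needs more than $3.5$ times as many subjects to match the information in the tie-breaker.

\section{Discussion}\label{sec:discussion}

An investigator who doubts the two-line model, and who wants the treatment effect at the cutoff, has a reason to prefer the simplest design. In the setting of Proposition~\ref{prop:taylor}, the bound on lack of fit and the noise level are needed for the analysis, but not to choose among designs of a given cost.

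We have measured cost as in the two-line model, where a design that treats as many subjects as the RDD loses $2\beta_3K(p)$ per subject. Under $\ct_r$ the worst case loss is $2\e(q(x)c(|x|))$ with $c(x)=\beta_3x+r(x)$. For $\beta_3>0$, Proposition~\ref{prop:taylor} holds for this cost too. Since $c(x)/x$ is nondecreasing, \eqref{eq:cross} remains true with $\lambda x$ replaced by $\lambda\Delta c(x)/c(\Delta)$, and~\eqref{eq:np} goes through as before.

The restriction to ordered designs matters. In the setting of Section~\ref{sec:cost}, with a central cutoff, reverse the RDD on $|x|<\delta h$ where $\delta^2=1-2^{-1/2}$. The function $x(1-x^2)$ has equal integrals over $[0,\delta]$ and $[\delta,1]$, so $t=0$ minimizes $Q_p$. This design matches the RCT at $2-\sqrt2\doteq59\%$ of the cost of $p_h$. It does so by rewarding the subjects just below the cutoff and refusing those just above it, which few programs could defend.

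Our results assume the same noise level and the same smoothness bound in both arms. For $\ch_M$ they cover $\beta_2$ and not $\beta_3$. When the empirical distribution of $(x_i,z_i)$ is random, Proposition~\ref{prop:meaning} gives only lower bounds, and using $J$ as the criterion ignores sampling fluctuation in the design, as the earlier papers do. We have not found the exactly optimal design when $F$ is far from symmetric within a few multiples of $h$ of the cutoff. That problem lies between our results and those of \citet{lo}.

\end{document}
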